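# ℓ₁-regularized linear regression: A short proof of persistence and of an oracle inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the persistence theorem of Bartlett, Mendelson and Neeman for the lasso, for both bounded and subexponential covariates, and of their oracle inequality. The proof consists of one coordinate descent argument, one exponential moment estimate and the first-order optimality condition. It needs no additional assumptions, and it improves both theorems by a factor of $\log n$.

## 1 Introduction

This article concerns least squares prediction with an $\ell_1$ constraint or penalty. Let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$. Write $P$ for expectation with respect to $(X,Y)$ and $P_n$ for the sample average, and put

$$f_\beta=\langle\beta,X\rangle,\qquad \ell_\beta=(f_\beta-Y)^2,\qquad L=\log(2n)\log(2d).$$

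The constrained form of the lasso [14] selects

$$\hat\beta\in\operatorname{argmin}_{\|\beta\|_1\le b}P_n\ell_\beta. \tag{1.1}$$

Now let $d=d_n$, $b=b_n$ and the law of $(X,Y)$ depend on $n$. Empirical minimization is *persistent* if, whichever minimizers are selected,

$$P\ell_{\hat\beta}-\min_{\|\beta\|_1\le b_n}P\ell_\beta\to0\quad\text{in probability}.$$

Greenshtein and Ritov [8] introduced persistence. For polynomially growing $d_n$ they proved it when $b_n=o((n/\log n)^{1/4})$. They reached $b_n=o((n/\log n)^{1/2})$ for Gaussian data, and asked what happens for bounded covariates. Bartlett, Mendelson and Neeman [1] showed that $b_n$ may be as large as $\sqrt n$, up to logarithmic factors, even under the following weaker hypothesis.

**Assumption 1.1** *For some $\kappa>0$ independent of $n$, each coordinate of $X$ satisfies $\Pr(|X(j)|\ge t)\le2e^{-\kappa t}$ for all $t\ge1$.*

We prove their theorem in this form.

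**Theorem 1.1** *Suppose that $\mathbb EY^2$ is bounded uniformly in $n$. Under Assumption 1.1, persistence holds whenever*

$$b_n=o\left(\frac{\sqrt n}{\log^{1/2}(2n)\,\log^{1/2}(2d_n)\,\log(2nd_n)}\right).$$

*If $\|X\|_\infty\le M$ almost surely, with $M$ independent of $n$, it holds whenever*

$$b_n=o\left(\frac{\sqrt n}{\log^{1/2}(2n)\,\log^{1/2}(2d_n)}\right).$$

The denominators in [1, Theorem 1.1] are $\log^{3/2}n\,\log^{3/2}(nd_n)$ and $\log^{3/2}n\,\log^{1/2}(nd_n)$, each larger than ours by a factor of order at least $\log n$. The moment condition on $Y$ appears there in Corollary 4.6.

The second result concerns the penalized estimator

$$\hat\beta\in\operatorname{argmin}_{\beta\in\mathbb R^d}\big(P_n\ell_\beta+\lambda\|\beta\|_1\big). \tag{1.2}$$

**Theorem 1.2** *Suppose that $\|X\|_\infty\le M$ and $|Y|\le M$ almost surely. Let $u>0$ and $\lambda\ge cM^2\sqrt{(L+u)/n}$, where $c$ is a suitable absolute constant. With probability at least $1-e^{-u}$, every solution of (1.2) satisfies*

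$$P\ell_{\hat\beta}\le\inf_{\beta\in\mathbb R^d}\big(P\ell_\beta+2\lambda\|\beta\|_1\big).$$

The choice $u=\log^3n\,\log(nd)$ gives [1, Theorem 1.2 and Corollary 5.7], for all $n\ge2$ and with no growth condition on $d$.

The difficulty in both theorems is to compare $Pf_v^2$ with $P_nf_v^2$, uniformly on the unit ball of $\ell_1^d$, with an additive error of order nearly $1/n$. The proof in [1] uses generic chaining, a theorem of Guédon, Mendelson, Pajor and Tomczak-Jaegermann on quadratic processes, Carl's entropy estimate, localization and peeling. The oracle inequality also requires Talagrand's concentration inequality and a model selection theorem.

For bounded data, comparisons of this kind are also available from work on smooth losses [13] and on restricted isometries [12, 4, 9, 5]. Among these, the argument of Haviv and Regev [9], following Bourgain [4], is elementary. It sorts the values of $f_v$ by size, builds a Maurey net at each scale, combines the nets, and accounts for the points where the approximation fails. Recently, Burstein, Iosevich and Krause [6] removed a logarithm from the Haviv–Regev bound for Fourier and Hadamard matrices by entropic descent; see also [7].

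Our proof shares the use of level sets with [4, 9] and the descent with [6, 7]. Counting the updates of an online algorithm to bound covering numbers is an older idea; see Zhang [16]. We claim no priority for the descent or for the logarithm it saves. We have consulted [6, 7] only in part, and Lemma 3.1 is best regarded as a compact form of that method.

The simplification has three sources.

1. Lemma 3.1 approximates $f_v^2$ by a mixture of indicators, multiplicatively and at every point of a finite set. There are no exceptional points, no finest scale and no additive approximation errors.
2. We apply the lemma conditionally on a double sample. A single exponential moment then gives both the expectation bound and the tail bound, and unbounded covariates need no truncation.
3. We compare $Pf_v^2$ with $2P_nf_v^2$, which is exactly the term supplied by the optimality condition for $\hat\beta$. This removes localization, peeling and model selection.

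## 2 Preliminaries

The letters $c,c_1$ denote positive absolute constants, not necessarily the same at each occurrence. We assume that $Y\in L_2$ and that

$$Q=\Big(\mathbb E\max_{i\le n}\|X_i\|_\infty^2\Big)^{1/2}<\infty .$$

We use the following textbook inequalities [3], and only to estimate the maximum of $d$ sample means. If $Z_1,\dots,Z_n$ are independent integrable random vectors in $\mathbb R^d$ and $\varepsilon_i$ are independent random signs, then symmetrization and the subgaussian maximal inequality give

$$\mathbb E\Big\|\sum_i(Z_i-\mathbb EZ_i)\Big\|_\infty\le2\,\mathbb E\Big\|\sum_i\varepsilon_iZ_i\Big\|_\infty\le\sqrt{8\log(2d)}\;\mathbb E\Big(\sum_i\|Z_i\|_\infty^2\Big)^{1/2}. \tag{2.1}$$

The first inequality holds for any norm. If the $Z_i$ are independent, real and centered, with $|Z_i|\le a$ and $\mathbb EZ_i^2\le s^2$, then Bernstein's inequality states that

$$\Pr\Big(\Big|\frac1n\sum_iZ_i\Big|>t\Big)\le2\exp\Big(-\frac{nt^2}{2s^2+2at/3}\Big). \tag{2.2}$$

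Both estimators will be controlled by the quantities

$$D=\sup_{\|v\|_1\le1}\big(Pf_v^2-2P_nf_v^2\big)\ge0,\qquad W_\beta=(P_n-P)\big[(Y-f_\beta)X\big]\in\mathbb R^d .$$

The reduction combines two familiar ideas: the use of first-order optimality, as in [10], and the observation that the quadratic term needs only a one-sided estimate, as in [11].

**Lemma 2.1** *Let $\lambda\ge0$ and let $\hat\beta$ minimize $P_n\ell_\beta+\lambda\|\beta\|_1$ over a convex set $T$. For every $\beta\in T$, with $v=\hat\beta-\beta$,*

$$P\ell_{\hat\beta}-P\ell_\beta+\lambda\big(\|\hat\beta\|_1-\|\beta\|_1\big)\le D\|v\|_1^2+2\langle W_\beta,v\rangle .$$

**Proof.** Put $\xi=Y-f_\beta$. For $0<s\le1$, the point $\hat\beta-sv$ lies in $T$ and has norm at most $(1-s)\|\hat\beta\|_1+s\|\beta\|_1$. Compare the objective at this point with its minimum, divide by $s$ and let $s\to0$. This gives

$$\lambda\big(\|\hat\beta\|_1-\|\beta\|_1\big)\le-2P_nf_v^2+2P_n(\xi f_v).$$

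Now add the identity $P\ell_{\hat\beta}-P\ell_\beta=Pf_v^2-2P(\xi f_v)$. ∎

## 3 Squares of linear functionals on $\mathbb R^d$

In this section we show that $D$ is of order at most $Q^2L/n$. The first step is deterministic. It says that the coordinatewise square of a point in a convex hull is comparable to a mixture of indicators whose descriptions are short on average.

**Lemma 3.1** *Let $K$ be the convex hull of $a_1,\dots,a_N\in[-1,1]^m$. There are families $\mathcal A_0,\mathcal A_1,\dots$ of subsets of $\{1,\dots,m\}$, with $|\mathcal A_k|\le(2m+1)^k$, that have the following property. For each $y\in K$ there are sets $A_k\in\mathcal A_k$ and weights $p_k\ge0$ summing to one such that $g=\sum_kp_k\mathbf 1_{A_k}$ satisfies*

$$81g_i\le y_i^2\le144g_i\quad(1\le i\le m),\qquad\text{and}\qquad\sum_kkp_k\le6+2\log N .$$

**Proof.** Let $q=11/12$ and

$$\Lambda(\theta)=\log\Big(\frac1N\sum_{j=1}^Ne^{\langle\theta,a_j\rangle}\Big),\qquad\theta\in\mathbb R^m .$$

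From a state $(\theta,t)$ we allow $2m+1$ moves: a *step* to one of the states $(\theta\pm te_i,t)$, or a *shrink* to $(\theta,qt)$. Let $\mathcal A_k$ consist of the sets

$$A(\theta,t)=\{i:|\partial_i\Lambda(\theta)|>10t\}$$

for all states reachable from $(0,1)$ in $k$ moves. These families have the required size and do not depend on $y$.

Fix $y\in K$ and put $G(\theta)=\Lambda(\theta)-\langle\theta,y\rangle$. Then $G(0)=0$, and $G\ge-\log N$ because $\langle\theta,y\rangle\le\max_j\langle\theta,a_j\rangle$. Also $\partial_i^2G\le1$, since this derivative is the variance of $a_j(i)$ when $j$ has probability proportional to $e^{\langle\theta,a_j\rangle}$.

Start at $(\theta_0,t_0)=(0,1)$. At time $k$, if $|\partial_iG(\theta_k)|>t_k$ for some $i$, step downhill in that coordinate. Otherwise, shrink. By Taylor's formula a step lowers $G$ by at least $t_k^2/2$, so the sum of $t_k^2$ over all step times is at most $2\log N$. In particular, there are only finitely many steps of each size. Hence, at the shrink times, $t_k$ takes each of the values $1,q,q^2,\dots$ exactly once.

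Set $A_k=A(\theta_k,t_k)$ and $p_k=t_k^2-t_{k+1}^2$. These weights sum to one, and

$$\sum_kkp_k=\sum_{k\ge1}t_k^2\le2\log N+\frac1{1-q^2}-1\le2\log N+6 .$$

If $p_k>0$, then $k$ is a shrink time, so $|\partial_i\Lambda(\theta_k)-y_i|\le t_k$ for every $i$. Therefore

$$\sum_kp_k\mathbf 1\{t_k<|y_i|/11\}\le g_i\le\sum_kp_k\mathbf 1\{t_k<|y_i|/9\}.$$

For $0<s\le1$, the sum $\sum_kp_k\mathbf 1\{t_k<s\}$ telescopes to the square of the first $t_k$ below $s$, so it lies between $q^2s^2$ and $s^2$. For $s=0$ it vanishes. Since $q/11=1/12$, we conclude that $y_i^2/144\le g_i\le y_i^2/81$. ∎

Because $144<2\cdot81$, each of these indicators acquires a negative drift when a double sample is split at random, in the manner of [15].

**Theorem 3.2** *For an absolute constant $c$, one has $\mathbb ED\le cQ^2L/n$. If $\|X\|_\infty\le M$ almost surely, then also*

$$\Pr\big(D>cM^2(L+u)/n\big)\le e^{-u}\qquad(u>0).$$

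**Proof.** Draw independent copies $x_1,\dots,x_{2n}$ of $X$. Form a set $I$ by choosing one index from each pair $\{i,n+i\}$ with an independent fair coin. The chosen points and the remaining points are two independent samples of size $n$. Let $P_n$ and $P_n'$ be their empirical measures, and put

$$D'=\sup_{\|v\|_1\le1}\big(P_n'f_v^2-2P_nf_v^2\big).$$

Then $D$ is at most the conditional expectation of $D'$ given the chosen sample.

Fix $x_1,\dots,x_{2n}$ and any positive $R\ge\max_i\|x_i\|_\infty$. Apply Lemma 3.1 to the $2d$ vectors $\pm(x_i(j)/R)_{i\le2n}$, $j\le d$. The resulting families $\mathcal A_k$ do not depend on $I$. Define

$$Z(A)=8|A\setminus I|-9|A\cap I|.$$

If $\|v\|_1\le1$, then $y=(\langle v,x_i\rangle/R)_{i\le2n}$ belongs to $K$, and so

$$\frac n{R^2}\big(P_n'f_v^2-2P_nf_v^2\big)\le144\sum_{i\notin I}g_i-162\sum_{i\in I}g_i=18\sum_kp_kZ(A_k). \tag{3.1}$$

For a fixed set $A$, the $n$ pairs contribute independently to $Z(A)$. A pair disjoint from $A$ contributes $0$, a pair inside $A$ contributes $-1$, and any other pair contributes $8$ or $-9$ with equal probability. As $e^{0.08}+e^{-0.09}<2$, we have $\mathbb E_Ie^{Z(A)/100}\le1$. Since $|\mathcal A_k|\le(4n+1)^k$, the variable $U$ defined by

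$$e^U=\sum_{k\ge0}(8n+2)^{-k}\sum_{A\in\mathcal A_k}e^{Z(A)/100}$$

satisfies $\mathbb E_Ie^U\le2$.

By definition, $Z(A)\le100\,(U+k\log(8n+2))$ for every $A\in\mathcal A_k$. Substitute this in (3.1), use the bound on $\sum_kkp_k$, and take the supremum over $v$:

$$\frac{nD'}{1800R^2}\le U+(6+2\log(2d))\log(8n+2).$$

Consequently,

$$\mathbb E_I\exp\Big(\frac{nD'}{1800R^2}\Big)\le e^{c_1L}. \tag{3.2}$$

Jensen's inequality now gives $\mathbb E_ID'\le1800c_1L\max_i\|x_i\|_\infty^2/n$. The first claim follows because $\mathbb E\max_{i\le2n}\|x_i\|_\infty^2\le2Q^2$.

For the second claim, take $R=M$ and average (3.2) over the points. By conditional Jensen, $\mathbb E\exp(nD/(1800M^2))\le e^{c_1L}$, and Markov's inequality completes the proof. ∎

## 4 The constrained minimizer is persistent

Theorem 1.1 follows from an estimate that holds for every $n$, $d$ and $b$.

**Theorem 4.1** *Let $\beta^*$ minimize $P\ell_\beta$ over $\|\beta\|_1\le b$, and put $\sigma^2=P\ell_{\beta^*}$. For an absolute constant $c$, any solution of (1.1) satisfies*

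$$\mathbb E\big(P\ell_{\hat\beta}-P\ell_{\beta^*}\big)\le c\left(\frac{b^2Q^2L}{n}+\sigma bQ\sqrt{\frac{\log(2d)}n}\right).$$

**Proof.** Lemma 2.1 with $\lambda=0$ gives, for all minimizers at once,

$$0\le P\ell_{\hat\beta}-P\ell_{\beta^*}\le4b^2D+4b\|W_{\beta^*}\|_\infty .$$

Theorem 3.2 bounds $\mathbb ED$. With $\xi_i=Y_i-\langle\beta^*,X_i\rangle$, inequality (2.1) and Cauchy–Schwarz give

$$\mathbb E\|W_{\beta^*}\|_\infty\le\frac{\sqrt{8\log(2d)}}n\,\mathbb E\Big[\max_i\|X_i\|_\infty\Big(\sum_i\xi_i^2\Big)^{1/2}\Big]\le\sigma Q\sqrt{\frac{8\log(2d)}n}.\qquad∎$$

**Proof of Theorem 1.1.** Since $\sigma^2\le P\ell_0=\mathbb EY^2$, Theorem 4.1 and Markov's inequality give persistence whenever $b_nQ\sqrt{L/n}\to0$. In the bounded case, $Q\le M$. Under Assumption 1.1,

$$\Pr\Big(\max_i\|X_i\|_\infty\ge t\Big)\le2nd\,e^{-\kappa t}\qquad(t\ge1).$$

Integrating this tail gives $Q\le1+\kappa^{-1}(\log(2nd)+\sqrt2)$. Both assertions follow. ∎

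### 4.1 Further remarks on the error rate

Neither remark is needed for Theorems 1.1 and 1.2.

**Remark 4.2** The rate $(b^2+d)/n$ of [1, Section 4.1] comes from the same inequality. Let $\mathcal E=P\ell_{\hat\beta}-P\ell_{\beta^*}$, $v=\hat\beta-\beta^*$ and $\Sigma=\mathbb EXX^\top$. We invert $\Sigma$ on its range, which almost surely contains $X$ and $W_{\beta^*}$.

The optimality of $\beta^*$ gives $P[(Y-f_{\beta^*})f_v]\le0$, and hence $\|\Sigma^{1/2}v\|_2^2\le\mathcal E$. Lemma 2.1 then yields $\mathcal E\le4b^2D+2\|\Sigma^{-1/2}W_{\beta^*}\|_2\sqrt{\mathcal E}$, so

$$\mathcal E\le8b^2D+4\|\Sigma^{-1/2}W_{\beta^*}\|_2^2 .$$

Put $S^2=\mathbb E\max_i\|\Sigma^{-1/2}X_i\|_2^2$. Symmetrization in the Euclidean norm and Cauchy–Schwarz give $\mathbb E\|\Sigma^{-1/2}W_{\beta^*}\|_2\le2\sigma S/\sqrt n$. Thus, with probability at least $1-2\delta$,

$$\mathcal E\le\frac{c}{\delta^2n}\big(b^2Q^2L+\sigma^2S^2\big).$$

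This is the second bound of [1, Corollary 4.9], with fewer logarithms.

**Remark 4.3** For bounded covariates and polynomial $d_n$, Theorem 1.1 allows $b_n=o(\sqrt n/\log n)$. This cannot be improved in a statement that covers all empirical minimizers.

Błasiok, Lopatto, Luh, Marcinek and Rao [2, Theorem 3.1] prove the following. Let $d$ and $s$ be powers of two with $\min(s,d/s)\ge(\log_2d)^{12}$. Retain each row of the $d\times d$ Walsh–Hadamard matrix independently, with a common probability at most $c(s/d)\log s\,\log(d/s)$. Then, with probability tending to one as $d\to\infty$, a nonzero $s$-sparse vector is orthogonal to all retained rows.

Take $d\asymp n^2$ and $s\asymp n/\log^2n$, the latter with a constant large enough to permit the retention probability $2n/d$. Let $X$ be a uniformly chosen row, with entries $\pm1$, and let $Y=0$. With probability tending to one, at least $n$ rows are retained. Given its size, the retained set is uniform, so on this event it can be coupled to contain the sample.

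The sparse vector, scaled to have $\ell_1$ norm $b_n$, is then an empirical minimizer. Its excess risk is $\|\hat\beta\|_2^2\ge b_n^2/s$. Persistence therefore forces $b_n=o(\sqrt n/\log n)$.

## 5 An oracle inequality for the penalized minimizer

The tail bound in Theorem 3.2 lets us treat (1.2) by comparison with a single deterministic vector.

**Proof of Theorem 1.2.** Let $\beta$ minimize $P\ell_\beta+2\lambda\|\beta\|_1$. Every $\gamma\in\mathbb R^d$ satisfies $\ell_\gamma\ge Y^2-2M^2\|\gamma\|_1$. If $\lambda>2M^2$, this forces $\hat\beta=\beta=0$ and there is nothing to prove. Assume therefore that $\lambda\le2M^2$.

Comparing each objective with its value at $0$ gives

$$\|\hat\beta\|_1\le M^2/\lambda,\qquad\|\beta\|_1\le M^2/\lambda,\qquad P\ell_\beta\le M^2 .$$

Each variable $(Y-f_\beta)X(j)$ thus has second moment at most $M^4$ and absolute value at most $M^2(1+M^2/\lambda)\le3M^4/\lambda$. By (2.2) with $a=6M^4/\lambda$ and a union bound,

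$$\Pr\big(\|W_\beta\|_\infty>\lambda/4\big)\le2d\exp\Big(-\frac{n\lambda^2}{48M^4}\Big).$$

Recall that $n\lambda^2/M^4\ge c^2(L+u)$. If $c$ is large enough, this probability is at most $e^{-u}/2$, and Theorem 3.2 also gives $\Pr(D>\lambda^2/(4M^2))\le e^{-u}/2$.

Outside these two events, apply Lemma 2.1 with $T=\mathbb R^d$. Since $v=\hat\beta-\beta$ satisfies $\|v\|_1\le2M^2/\lambda$,

$$P\ell_{\hat\beta}-P\ell_\beta+\lambda\big(\|\hat\beta\|_1-\|\beta\|_1\big)\le\big(D\|v\|_1+2\|W_\beta\|_\infty\big)\|v\|_1\le\lambda\|v\|_1\le\lambda\big(\|\hat\beta\|_1+\|\beta\|_1\big).$$

Cancelling $\lambda\|\hat\beta\|_1$ gives $P\ell_{\hat\beta}\le P\ell_\beta+2\lambda\|\beta\|_1$. ∎
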